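# Online Submodular Minimization with Large Switching Costs: The Asymptotic Constant and the Price of Precedence Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how far the full-information guarantee for online submodular minimization with Hamming switching costs can be improved. With $n$ elements, $T$ rounds, oblivious losses in $[-M,M]$, and switching weight $\lambda$, the best known bound on expected regret is $\sqrt{2M(M+\lambda)nT}$. We prove that its constant is optimal when $n$, $\lambda/M$, and $MT/(\lambda n\log^2n)$ tend to infinity. The hard losses are graph cuts with unary terms. Modular losses are easier by exactly a factor $\sqrt2$ in this limit.

A related construction shows that the rate does not extend to distributive lattices. For $\lambda\ge M$ and sufficiently large $T$, the ideals of some $n$-element poset force an extra factor $\Omega(\log^{1/4}n)$. In the same regime, an extra factor $O(\log^{1/2}n)$ suffices for every poset.

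## 1 Introduction

We examine the limits of online submodular minimization (OSM) with switching costs, a problem introduced by Anonymous (2026). In round $t$, a learner selects $S_t\subseteq[n]$ and then sees a submodular loss $f_t$ with values in $[-M,M]$. All losses are chosen before play. The learner is evaluated by

$$
\mathcal R_T(\lambda):=\sum_{t=1}^Tf_t(S_t)-\min_S\sum_{t=1}^Tf_t(S)+\lambda C_T,\qquad C_T:=\sum_{t=2}^T|S_t\,\Delta\,S_{t-1}|.\tag{1}
$$

By rounding submodular subgradient descent (SSD) with one shared threshold, Anonymous (2026, Theorem 2) obtains

$$
\mathbb E[\mathcal R_T(\lambda)]\le\sqrt{2M(M+\lambda)nT}.\tag{2}
$$

That work matches (2) up to an unspecified constant using modular losses, and it lists distributive lattices as a direction for further study.

The proof of (2) rests on the subgradient bound $\|g\|_1\le4M$, which raises two questions. First, modular losses satisfy $\|g\|_1\le2M$, and the value $4M$ is attained only when both $\emptyset$ and $[n]$ minimize the loss. Such losses look easy, so one might expect the factor $\sqrt2$ to be removable.

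Second, precedence constraints destroy the subgradient bound. They arise, for example, when a module may be placed at a site only together with its prerequisites. A bounded loss can then have $\|g\|_1=\Omega(Mn)$. Without switching costs this is harmless, since exponential weights still has regret $O(M\sqrt{nT})$. One might therefore expect the rate in (2) to survive as well.

We show that both expectations are false.

### 1.1 Our Contributions

**Results.** On the Boolean cube, no algorithm improves (2) by a constant factor once $n$, $\lambda/M$, and $T$ are large enough. On distributive lattices, no bound of the form $O(\sqrt{M(M+\lambda)nT})$ holds, but for long horizons the overhead is only polylogarithmic in $n$. We also rule out the natural small-loss refinement of (2) on the cube (Corollary 8). Table 1 collects the minimax bounds.

**Table 1:** Minimax expected regret under full information, for $\lambda\ge M$ and $T$ at least a fixed polynomial in $n$ and $\lambda/M$. The $o(1)$ terms vanish as $n\to\infty$.

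| Decisions and losses | Result | Regret bound |
|---|---|---|
| Cube, submodular | Upper (Anonymous, 2026) | $\sqrt{2M(M+\lambda)nT}$ |
| | Lower (Theorem 5) | $(1-o(1))\sqrt{2M\lambda nT}$ |
| Cube, modular | Upper (Theorem 2) | $\sqrt{M(M+\lambda)nT}$ |
| | Lower (Proposition 6) | $(1-o(1))\sqrt{M(M+\lambda)nT}$ |
| Worst poset of height $h$, modular | Both$^{a}$ (Theorems 2 and 7) | $\Theta(\sqrt{hM\lambda nT})$ |
| Worst poset, submodular | Upper (Theorem 3) | $O(\sqrt{M\lambda nT}\,\log^{1/2}n)$ |
| | Lower (Theorem 7) | $\Omega(\sqrt{M\lambda nT}\,\log^{1/4}n)$ |

$^{a}$For even $h\ge2$ with $h2^{h^2/2}\le n$.

**Techniques.** We arrange the elements in columns of height $h$, indexed by the vertices of an auxiliary hypercube. Each loss compares the heights of adjacent columns along one direction. If the heights form a 1-Lipschitz function, the loss uses only a $1/h$ fraction of its range. Yet when the auxiliary dimension is large, a Lipschitz height function collects almost all of the gain available in hindsight.

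On a lattice, precedence constraints enforce the Lipschitz condition, so the losses can be multiplied by $h$. On the cube, a cut function removes the unused lower half of the range, so they can be nearly doubled. To lose no further constant, we drive the losses with persistent random signs and freeze each column when its cumulative gradient reaches a fixed size.

For the lattice upper bound, the learner follows the posterior mean of the best ideal. Between updates of this mean, it takes subgradient steps averaged over random clusters of elements that are likely to enter the best ideal together.

## 2 Related Work

**Online submodular minimization.** Hazan & Kale (2012) introduced SSD and determined the full-information rate without switching costs. The closest work to ours is Anonymous (2026), from which we take the model, shared-threshold rounding, and the block argument in Theorem 7. Without switching costs, regret $O(\sqrt{MnL}+Mn)$ is attainable for nonnegative losses when the best set has total loss $L$; see, for example, Sakaue (2026).

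**Online learning with switching costs.** Lazy expert algorithms (Kalai & Vempala, 2005; Geulen et al., 2010), run over all ideals, give regret $O(\sqrt{M(M+\lambda n)nT})$. This is the best earlier bound we know for general distributive lattices. For $\lambda\ge M$ and long horizons, Theorem 3 improves it by a factor of order $\sqrt{n/\log n}$.

Zhang et al. (2022) observed that, in one dimension, switching costs increase the diffusion coefficient of the limiting game. Our persistent signs have the corresponding variance, and we claim no novelty for this one-dimensional effect. Continuum limits for experts with switching costs are also studied in arXiv:2612.29752.

**Tools from other areas.** The encoding of heights by columns of a cut graph follows Ishikawa (2003). Reducing regret minimization to a Bayesian problem is standard (Abernethy et al., 2009; Bubeck et al., 2015). Our clusters adapt low-diameter random partitions (Calinescu et al., 2005; Miller et al., 2013) and use the correlated sampling of Kleinberg & Tardos (2002). The contraction property in Appendix A.2 is an instance of a principle of Crandall & Tartar (1980).

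## 3 Problem Setting and Preliminaries

Let $P$ be a poset on $[n]$. Its *height* is the largest number of elements in a chain. Its *ideals*, or downward-closed sets, form a distributive lattice, and every finite distributive lattice arises in this way. Both the learner and the comparator in (1) now choose ideals.

A loss maps ideals to $[-M,M]$. It is *submodular* if $f(I)+f(J)\ge f(I\cap J)+f(I\cup J)$ for all ideals $I,J$. It is *modular* if $f(S)=c+\langle g,\chi_S\rangle$, where $\chi_S$ is the characteristic vector of $S$.

We write $V_T(P)$ for the minimax value of $\mathbb E[\mathcal R_T(\lambda)]$ over randomized full-information learners and oblivious submodular losses. The value for modular losses is $V_T^{\rm mod}(P)$. An antichain gives the Boolean cube, for which we write $V_T(n)$ and $V^{\rm mod}_T(n)$. All these values are nonnegative.

The order polytope is $\mathcal O(P):=\{x\in[0,1]^n:x_u\ge x_v\text{ whenever }u\prec v\}$. For $x\in\mathcal O(P)$, each set $S_\tau(x):=\{u:x_u>\tau\}$ is an ideal. The Lovász extension is $\hat f(x):=\mathbb E[f(S_\tau(x))]$, with $\tau$ uniform on $[0,1]$.

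Suppose that $y_1,\dots,y_T\in\mathcal O(P)$ are independent of a single threshold $\tau$. Playing $S_\tau(y_t)$ then has expected loss $\hat f_t(y_t)$ and expected movement $\|y_t-y_{t-1}\|_1$. For upper bounds it therefore suffices to construct fractional iterates.

**Lemma 1.** *For every submodular loss $f$, the extension $\hat f$ is convex on $\mathcal O(P)$ and has a subgradient $g$ with $\|g\|_\infty\le2M$ at every point.*

Appendix A contains this standard argument and all other deferred proofs.

## 4 Expected-Regret Guarantees on Distributive Lattices

### 4.1 Modular losses

For modular losses, we run SSD with Euclidean projection onto $\mathcal O(P)$.

**Theorem 2.** *If $P$ has height $h$, then $V^{\rm mod}_T(P)\le\sqrt{hM(M+\lambda)nT}$ for every $\lambda\ge0$.*

The proof shows that $\|g\|_1\le2hM$ and that the projection does not increase $\ell_1$ distances.

### 4.2 Submodular losses

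For submodular losses, we use a preconditioner that nearly cancels $e_u-e_v$ whenever the constraint $x_u\ge x_v$ is nearly tight. Here $e_u$ is the $u$th unit vector.

**Theorem 3.** *For every poset $P$ on $[n]$, every $T\ge1$, and every $\lambda\ge0$,*

$$
V_T(P)=O\Big(\sqrt{M(M+\lambda)nT\log(2n)}+(M+\lambda)n^3\log(2nT)\Big).
$$

The first term dominates once $T$ exceeds $(1+\lambda/M)n^5$ by logarithmic factors. The proof, in Appendix A.3, uses the minimax theorem and does not give a polynomial-time learner.

## 5 Lower Bounds

The constructions share a ground set. Given positive integers $h,N$ with $h2^N\le n$, put

$$
\kappa:=\lfloor n/(h2^N)\rfloor,\qquad U:=\{-1,1\}^N\times[\kappa],\qquad n':=h|U|.
$$

We identify $n'$ of the elements with $U\times[h]$. The others affect no loss and appear in no constraint. For $u\in U$, let $u_j$ be its $j$th sign, and let $u^j$ be the *neighbor* obtained by reversing that sign. The column of a set $S$ over $u$ is $S[u]:=\{i:(u,i)\in S\}$.

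A function $H:U\to\{0,\dots,h\}$ is *Lipschitz* if it changes by at most one between neighbors. We then call $S^H:=\{(u,i):i\le H(u)\}$ a *Lipschitz set*. The empty set is one.

For $I,J\subseteq[h]$, define

$$
\phi(I,J):=\big|(I\cup\{0\})\setminus\{i-1:i\in J\}\big|.
$$

**Lemma 4.** *For neighbors $u,u'$, the map $S\mapsto\phi(S[u],S[u'])$ is a nonnegatively weighted cut function plus a modular function. It takes values in $[0,h+1]$ and satisfies*

$$
\phi(S[u],S[u'])\ge1+|S[u]|-|S[u']|,
$$

*with equality for every Lipschitz set $S$.*

### 5.1 The constant on the Boolean cube

**Theorem 5.** *Let $h\ge8$ be an integer and let $n\ge h^22^{h^5}$. For every $T\ge1$ and $\lambda>0$,*

$$
V_T(n)\ge\Big(1-\frac7h\Big)\sqrt{2M\lambda nT}-2(M+\lambda)\,n\log_2n.
$$

*The bound holds even when every loss is a cut function plus a modular function.*

The largest admissible $h$ gives $7/h=O(\log^{-1/5}n)$. Together with (2), this shows that

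$$
\frac{V_T(n)}{\sqrt{2M(M+\lambda)nT}}\to1\qquad\text{as}\quad n,\ \ \frac\lambda M,\ \ \frac{MT}{\lambda n\log^2n}\to\infty.\tag{3}
$$

The convergence in $n$ is very slow. Its role is to exclude any uniform improvement of the constant.

*Proof sketch.* Stage $j$ sums $\phi$ over pairs of columns in direction $j$, with a persistent random orientation. Exploiting the persistence costs the learner as much in movement as it saves in loss. Across stages, each column's cumulative gradient follows a simple random walk until it is frozen at one of two barriers. The barrier reached rarely depends on only a few signs of $u$. Hence some Lipschitz set is nearly optimal, and Lemma 4 is an equality for it. Appendix A.6 gives the details.

Modular losses cannot establish (3). With Theorem 2 for $h=1$, the next bound identifies their asymptotic constant.

**Proposition 6.** *For all $n,T\ge1$ and $\lambda\ge0$,*

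$$
V_T^{\rm mod}(n)\ge(1-3n^{-1/3})\sqrt{M(M+\lambda)nT}-2(M+\lambda)n.
$$

### 5.2 Distributive lattices and small losses

**Theorem 7.** *Let $h\ge2$ be even and let $n\ge h2^{h^2/2}$. There is a poset $P$ on $[n]$ of height $h$ such that, for every $T\ge1$ and $\lambda>0$,*

$$
V_T(P)\ge V_T^{\rm mod}(P)\ge\tfrac1{20}\min\big\{MT,\sqrt{hM\lambda nT}\big\}.
$$

The largest admissible $h$ is $\Theta(\sqrt{\log n})$, which gives the factor $\log^{1/4}n$ in Table 1. Lemma 4 transfers the obstruction to the cube.

**Corollary 8.** *Let $h,n,\lambda$ be as in Theorem 7, let $L>0$, and let $T\ge(h+1)L/M$. For every learner on the cube, there are oblivious submodular losses with values in $[0,M]$ such that $\min_S\sum_tf_t(S)\le L$ and*

$$
\mathbb E[\mathcal R_T(\lambda)]\ge\tfrac1{20}\min\big\{L,\sqrt{h\lambda nL}\big\}.
$$

Thus no guarantee $O(\sqrt{(M+\lambda)nL})$ is possible, even with an arbitrary additive term that depends only on $n$, $M$, and $\lambda$.

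## 6 Conclusion

We showed that shared-threshold SSD has the optimal constant in the limit (3), and that modular losses cannot certify this. Lipschitz height functions also obstruct two natural strengthenings of its guarantee, to distributive lattices and to small losses.

Our lattice bounds do not match. For $\lambda\ge M$ and long horizons, the worst-case overhead lies between orders $\log^{1/4}n$ and $\log^{1/2}n$. We also leave open an efficient version of Theorem 3 and the exact constant on the cube for bounded $\lambda/M$.

## A Deferred Proofs

We begin with the subgradient lemma and the two upper bounds, and then turn to the lower bounds. Each lower bound uses a finitely supported random loss sequence drawn before play. Averaging then yields a deterministic hard sequence for each learner.

### A.1 Proof of the subgradient lemma

*Proof of Lemma 1.* Given $x\in\mathcal O(P)$, choose a linear extension $\pi$ of $P$ along which $x$ is nonincreasing. Its prefixes $B_k$ are ideals. Set $g_{\pi(k)}:=f(B_k)-f(B_{k-1})$, so that $\|g\|_\infty\le2M$.

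If an ideal $I$ contains $\pi(k)$, submodularity gives $f(I\cap B_k)-f(I\cap B_{k-1})\ge g_{\pi(k)}$. Summing over $k$ yields $f(I)\ge f(\emptyset)+\langle g,\chi_I\rangle$, with equality for prefixes. Averaging over level sets gives $\hat f(y)\ge f(\emptyset)+\langle g,y\rangle$ on $\mathcal O(P)$, with equality at $y=x$. A function with a supporting affine minorant at every point is convex. ∎

### A.2 Proof of the guarantee for modular losses

*Proof of Theorem 2.* Split $P$ into $h$ layers by repeatedly removing all minimal elements. Any subset of a layer, together with all earlier layers, is an ideal. Compare the subsets on which $g$ is positive and negative. Their losses differ by the $\ell_1$ norm of $g$ on that layer, which is therefore at most $2M$. Hence $\|g\|_1\le2hM$ and $\|g\|_2^2\le4hM^2$.

Let $p,p'$ be the Euclidean projections of $y,y'$ onto $\mathcal O(P)$. For $\varepsilon>0$, put $w:=\min\{\varepsilon,(p-p')_+\}$ coordinatewise. Both

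$$
p-w=\max\{p-\varepsilon,\min\{p,p'\}\}\quad\text{and}\quad p'+w=\min\{p'+\varepsilon,\max\{p,p'\}\}
$$

belong to $\mathcal O(P)$. Optimality of the projections gives $\langle y-p,w\rangle\ge0\ge\langle y'-p',w\rangle$, so $\langle p-p',w\rangle\le\langle y-y',w\rangle$. Dividing by $\varepsilon$ and letting $\varepsilon\to0$ gives $\|(p-p')_+\|_1\le\|(y-y')_+\|_1$. By symmetry, $\|p-p'\|_1\le\|y-y'\|_1$.

Projected gradient descent from $\frac12\mathbf 1$ with step $\eta$ therefore moves at most $2\eta hM$ per round. Adding the usual projected-gradient regret bound gives

$$
\mathbb E[\mathcal R_T(\lambda)]\le\frac n{8\eta}+2\eta hM(M+\lambda)T.
$$

Optimizing $\eta$ proves the theorem. ∎

### A.3 Proof of the guarantee for submodular losses

**Reduction to a prior.** Fix a finite set of admissible losses that approximates every admissible loss within $M/T$ in the supremum norm. Replacing each loss by its approximation changes the regret by at most $2M$. The resulting game is finite. By the minimax theorem, it suffices to bound the expected regret under an arbitrary known prior on loss sequences.

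Let $Z$ be a best ideal in hindsight, except that, independently with probability $1/T$, it is drawn uniformly from $\emptyset$ and the $n$ principal ideals. Competing with $Z$ costs another $2M$.

Form $\bar P$ by adding a least element $\bot$, always in $Z$, and a greatest element $\top$, never in $Z$. Points of $\mathcal O(P)$ are extended by $x_\bot=1$ and $x_\top=0$. Displacements are extended by zero, and $e_\bot=e_\top=0$. The polytope is then defined by $x_u\ge x_v$ for all $u\prec v$ in $\bar P$.

Divide time into $K=\lceil T/B\rceil$ blocks of length $B:=\lceil(1+\lambda/M)n\rceil$, the last possibly shorter. Let $\mathcal F_b$ be generated by the losses before block $b$. For $u,v\in\bar P$, define

$$
x_b:=\mathbb E[\chi_Z\mid\mathcal F_b],\qquad \xi_b:=x_{b+1}-x_b,\qquad \alpha_b(u,v):=\mathbb P(u\in Z,\ v\notin Z\mid\mathcal F_b),
$$

and put $d_b(u,v):=\alpha_b(u,v)+\alpha_b(v,u)$. We use the following immediate facts.

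- The function $\alpha_b$ satisfies the triangle inequality.
- We have $x_{b,u}-x_{b,v}=\alpha_b(u,v)-\alpha_b(v,u)$, and this equals $d_b(u,v)$ when $u\prec v$.
- Each $\alpha_b(u,v)$ is a martingale in $b$. It vanishes if $v\preceq u$ and is otherwise at least $1/((n+1)T)$.
- Orthogonality of martingale increments gives $\mathbb E\sum_b\|\xi_b\|_2^2\le n/4$.

Let $G_b$ be the event that $\alpha_{b+1}(u,v)\le2\alpha_b(u,v)$ for all $u,v$. Differentiation shows that

$$
\gamma(R):=R-1-\log R\ge\tfrac14\min\{(R-1)^2,1\}\qquad(R>0).\tag{4}
$$

For each pair with $\alpha_b(u,v)>0$, the martingale property and telescoping give $\mathbb E\sum_b\gamma(\alpha_{b+1}/\alpha_b)\le\log((n+1)T)$. Hence

$$
\sum_b\mathbb P(G_b^c)\le4(n+2)^2\log((n+1)T).\tag{5}
$$

**Random centers.** Put $\ell:=\log_2(n+2)>1$ and fix a radius $r>0$. The function

$$
\rho_b(u,v):=\log\Big(1+\frac{\alpha_b(u,v)}r\Big)+\log\Big(1+\frac{\alpha_b(v,u)}r\Big)
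$$

is a pseudometric bounded by $d_b/r$. Define

$$
w_b(u,v):=(1-\rho_b(u,v))_+,\qquad \Phi_b(u):=\|w_b(u,\cdot)\|_\ell\in[1,2].
$$

Draw a fresh sequence of independent uniform pairs $(v,\omega)\in\bar P\times[0,1]$, shared by all $u$. The center $c_b(u)$ is the point $v$ of the first pair with $\omega<w_b(u,v)^\ell$. Thus $c_b(u)=v$ with probability $(w_b(u,v)/\Phi_b(u))^\ell$. We write $\mathbb P_c$ and $\mathbb E_c$ for this auxiliary randomness.

**Lemma 9 (Random centers).** *For all $u,u'\in\bar P$,*

$$
\mathbb P_c\big(c_b(u)\ne c_b(u')\big)\le\frac{2\ell\,d_b(u,u')}r,\qquad \mathbb E\sum_b\mathbf 1_{G_b}\big(\xi_{b,u}-\xi_{b,c_b(u)}\big)^2\le60r^2.
$$

*Proof.* Let $\bar w_v:=\max\{w_b(u,v),w_b(u',v)\}$. The centers agree if the first pair accepted by either point is accepted by both. This fails with probability

$$
\frac{\sum_v|w_b(u,v)^\ell-w_b(u',v)^\ell|}{\sum_v\bar w_v^\ell}\le\ell\rho_b(u,u')\frac{\sum_v\bar w_v^{\ell-1}}{\sum_v\bar w_v^\ell}\le\ell\rho_b(u,u')\frac{(n+2)^{1/\ell}}{\|\bar w\|_\ell},
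$$

where the last step is Hölder's inequality. Since $(n+2)^{1/\ell}=2$ and $\|\bar w\|_\ell\ge1$, the first claim follows.

For the second claim, convexity of the norm gives

$$
\Phi_{b+1}(u)-\Phi_b(u)\ge\sum_{v:\,w_b(u,v)>0}\Big(\frac{w_b(u,v)}{\Phi_b(u)}\Big)^{\ell-1}\big(\rho_b(u,v)-\rho_{b+1}(u,v)\big).\tag{6}
$$

Fix $v$ in this sum. Let $R:=(r+\alpha_{b+1}(u,v))/(r+\alpha_b(u,v))$, and define $R'$ with $u$ and $v$ exchanged. Both ratios have conditional mean one, and both are at most $2$ on $G_b$. Their denominators are less than $er$ because $\rho_b(u,v)<1$. By (4),

$$
\mathbb E[\rho_b(u,v)-\rho_{b+1}(u,v)\mid\mathcal F_b]=\mathbb E[\gamma(R)+\gamma(R')\mid\mathcal F_b]\ge\frac{\mathbb E[\mathbf 1_{G_b}(\xi_{b,u}-\xi_{b,v})^2\mid\mathcal F_b]}{8e^2r^2}.
$$

The coefficient of $v$ in (6) is at least $\mathbb P_c(c_b(u)=v)$. Sum over $b$, and use $\Phi_{K+1}(u)-\Phi_1(u)\le1$ and $8e^2<60$. ∎

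**The preconditioner.** Draw centers $c_{b,k}$ at every radius $r=2^{-k}$, $k\ge0$. Two points lie in the same *level-$k$ cell* if their centers agree at levels $0,\dots,k$. Let $\Pi_{b,k}$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on these cells and vanish on the cells of $\bot$ and $\top$. These subspaces increase with $k$. Set $\Pi_{b,-1}:=0$ and

$$
Q_b:=\sum_{k\ge0}3^{-k}\,\mathbb E_c[\Pi_{b,k}].
$$

This matrix is symmetric, positive semidefinite, and $\mathcal F_b$-measurable.

The vector $\Pi_{b,k}(e_u-e_v)$ has $\ell_1$ norm at most $2$, and it vanishes if $u$ and $v$ share a cell. By Lemma 9, they are separated with probability at most $4\ell2^kd_b(u,v)$. Hence $\|Q_b(e_u-e_v)\|_1\le24\ell\,d_b(u,v)$. By symmetry of $Q_b$,

$$
|(Q_bz)_u-(Q_bz)_v|\le24\ell\,d_b(u,v)\,\|z\|_\infty\qquad(u,v\in\bar P).\tag{7}
$$

We next bound the error of projecting $\xi_b$. Put $\delta_u:=\xi_{b,u}-\xi_{b,c_{b,k}(u)}$. Compare $\xi_b$ with the vector that is zero on the cells of $\bot$ and $\top$ and equals $\xi_{b,c_{b,k}(u)}$ elsewhere. If $u$ shares a cell with $s\in\{\bot,\top\}$, then $\xi_{b,u}=\delta_u-\delta_s$. Therefore

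$$
\|\xi_b-\Pi_{b,k}\xi_b\|_2^2\le2\sum_{u\in[n]}\delta_u^2+2n(\delta_\bot^2+\delta_\top^2).
$$

Lemma 9 now gives $\mathbb E\sum_b\mathbf 1_{G_b}\|\xi_b-\Pi_{b,k}\xi_b\|_2^2\le360n4^{-k}$. This also holds for $k=-1$, since $\mathbb E\sum_b\|\xi_b\|_2^2\le n/4$. Thus

$$
D_b:=\sum_{k\ge0}3^k\,\mathbb E_c\|\xi_b-\Pi_{b,k-1}\xi_b\|_2^2\qquad\text{satisfies}\qquad\mathbb E\sum_b\mathbf 1_{G_b}D_b\le5760n.\tag{8}
$$

In particular, $D_b$ is almost surely finite on $G_b$, and there $\Pi_{b,k}\xi_b\to\xi_b$ in mean square. On $G_b$, telescoping and Cauchy–Schwarz give, for every $g$,

$$
|\langle g,\xi_b\rangle|=\Big|\sum_{k\ge0}\mathbb E_c\langle\Pi_{b,k}g,\ \xi_b-\Pi_{b,k-1}\xi_b\rangle\Big|\le\sqrt{g^\top Q_bg}\,\sqrt{D_b}.\tag{9}
$$

*Proof of Theorem 3.* Fix $0<\eta\le1/(96\ell MB)$. The learner starts block $b$ at $x_b$. Within the block it updates $y_{t+1}=y_t-\eta Q_bg_t$, where $g_t$ is the subgradient of $\hat f_t$ at $y_t$ from Lemma 1.

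Partial sums of subgradients in a block have supremum norm at most $2MB$. By (7) and induction, $y_{t,u}-y_{t,v}\ge d_b(u,v)/2$ for all $u\prec v$ in $\bar P$. The iterates are therefore feasible.

Applying (7) again shows that $y_t+Q_bz/(48\ell)\in\mathcal O(P)$ whenever $\|z\|_\infty\le1$. The subgradient inequality then gives $\langle g_t,Q_bz\rangle\le48\ell\cdot2M$. Maximizing over $z$,

$$
\|Q_bg_t\|_1\le96\ell M.\tag{10}
$$

Let $\Gamma$ be the sum of the subgradients in block $b$. On $G_b$, summing over that block and using (9) and (10),

$$
\begin{aligned}
\sum_t\big(\hat f_t(y_t)-\hat f_t(x_{b+1})\big)&\le\frac\eta2\sum_tg_t^\top Q_bg_t-\frac\eta2\Gamma^\top Q_b\Gamma-\langle\Gamma,\xi_b\rangle\\
&\le\sum_t96\eta\ell M^2+\frac{D_b}{2\eta}.
\end{aligned}
$$

Off $G_b$, the left side is at most $2MB$. Moreover, $f_t$ is $\mathcal F_{b+1}$-measurable, so Jensen's inequality gives $\mathbb E[\hat f_t(x_{b+1})]\le\mathbb E[f_t(Z)]$.

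To bound movement, route the transition out of block $b$ through $x_b$. By (10), the total is at most $192\eta\ell MT+\sum_{b<K}\|\xi_b\|_1$. By Cauchy–Schwarz, the last sum has expectation at most $\frac n2\sqrt{T/B}$. Combining these bounds with (5) and (8),

$$
V_T(P)\le\frac{2880n}\eta+192\eta\ell M(M+\lambda)T+\tfrac12\sqrt{M\lambda nT}+8MB(n+2)^2\log((n+1)T)+4M.
$$

The choice $\eta=\min\big\{\sqrt{n/(\ell M(M+\lambda)T)},\ 1/(96\ell MB)\big\}$ proves the theorem. ∎

### A.4 Proof of the cut lemma

*Proof of Lemma 4.* Let $I:=S[u]\cup\{0\}$ and $J:=\{i-1:i\in S[u']\}$. Then $|I\setminus J|\le h+1$ and $|I\setminus J|\ge|I|-|J|$. The latter is an equality exactly when $J\subseteq I$. For $S=S^H$, this inclusion says that $H(u')-1\le H(u)$, which holds because $H$ is Lipschitz.

Each indicator $\mathbf 1\{i\in I\setminus J\}$ either depends on one element or has the form $x(1-y)$ for two membership bits $x,y$. The identity $x(1-y)=\frac12|x-y|+\frac12(x-y)$ gives the cut representation. ∎

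### A.5 Persistent signs and the modular lower bound

Fix positive numbers $A,a_1,\dots,a_N$ such that every $A/a_j$ is an integer. We generate signs $\sigma_t\in\{-1,1\}$ in $N$ independent consecutive stages. The first sign of stage $j$ is uniform. Each later sign of that stage has conditional mean $\lambda\sigma_{t-1}/(\lambda+a_j)$.

Stage $j$ ends when $a_j$ times the sum of its signs first reaches $\pm A$. Denote this final value by $As_j$ and the duration by $T_j$.

During stage $j$, set $g_t:=a_j\sigma_tv_j$, where $v_j\in\{-1,0,1\}^n$ may depend on $s_1,\dots,s_{j-1}$. After the last stage, set $g_t:=0$. Only the first $T$ rounds are played.

**Lemma 10 (Persistent signs).**

*(a) Every learner, even one that observes all past signs, satisfies*

$$
\mathbb E\Big[\sum_{t\le T}\langle g_t,\chi_{S_t}\rangle+\lambda C_T\Big]\ge-\lambda\,\mathbb E\sum_j\|v_j\|_1.
$$

*(b) The variables $s_1,T_1,\dots,s_N,T_N$ are independent, and each $s_j$ is uniform. With $\theta_j:=(A+\lambda)^2/(a_j(a_j+2\lambda))$, we have $\mathbb E[T_j]\le\theta_j$ and $\mathbb E[T_j^2]\le2\theta_j^2$.*

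*Proof.* (a) Put $z_t:=\lambda\sigma_tv_j$ in stage $j$, and $z_t:=0$ after the last stage. Let $z_t^+:=z_t$ if round $t+1$ belongs to the same stage. Let $z_t^+:=0$ otherwise, including for $t=0$.

Given the past and the learner's randomness, $g_t+z_t$ has mean $z_{t-1}^+$. Hence $\sum_{t\le T}\langle g_t,\chi_{S_t}\rangle$ has the same expectation as

$$
\sum_{t<T}\langle z_t^+,\chi_{S_{t+1}}-\chi_{S_t}\rangle-\sum_{t<T}\langle z_t-z_t^+,\chi_{S_t}\rangle-\langle z_T,\chi_{S_T}\rangle.
$$

The first sum is at least $-\lambda C_T$. Stage $j$ contributes at most one nonzero term to the rest, and that term has magnitude at most $\lambda\|v_j\|_1$.

(b) Count time from the start of stage $j$. Put $Y_0:=0$ and $Y_t:=a_j\sum_{i\le t}\sigma_i+\lambda\sigma_t$. This is a martingale, and $|Y_t|\le A+\lambda$ for $t\le T_j$. Its increments have conditional variance at least $(a_j+\lambda)^2-\lambda^2=a_j(a_j+2\lambda)$.

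Optional stopping for $Y_t^2$ shows that the expected remaining duration is at most $\theta_j$ after any history. Hence $\mathbb E[T_j]\le\theta_j$ and

$$
\mathbb E[T_j^2]\le2\sum_{t\ge0}\mathbb E[(T_j-t)_+]\le2\theta_j\sum_{t\ge0}\mathbb P(T_j>t)\le2\theta_j^2.
$$

Reversing all signs of a stage preserves their law and $T_j$, and it reverses $s_j$. This gives uniformity and independence. ∎

*Proof of Proposition 6.* Put $\varepsilon:=n^{-1/3}$. We may assume $\varepsilon<1/3$. Define $\bar A>0$ by $(1+\varepsilon)n\bar A^2=4M(M+\lambda)T$, and let $A$ be the largest integer multiple of $2M$ not exceeding $\bar A-\lambda$. If $A\le0$, the claimed bound is negative, so assume $A>0$.

Use $n$ stages with $a_j=2M$ and $v_j=e_j$. The losses $f_t(S):=\langle g_t,\chi_S-\frac12\mathbf 1\rangle$ lie in $[-M,M]$. All $\theta_j$ equal a common value $\theta$, and $(1+\varepsilon)n\theta\le T$. By Chebyshev's inequality, all stages finish by round $T$ with probability at least $1-2/(\varepsilon^2n)=1-2\varepsilon$.

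On this event, compare with $S=\{j:s_j=-1\}$. The conditional mean of $\sum_t\langle g_t,\chi_S\rangle$ is $-An/2$. Otherwise compare with $\emptyset$. Lemma 10(a) gives

$$
\mathbb E[\mathcal R_T(\lambda)]\ge(1-2\varepsilon)An/2-\lambda n.
$$

The claim follows from $A>\bar A-\lambda-2M$ and $(1-2\varepsilon)/\sqrt{1+\varepsilon}\ge1-3\varepsilon$. ∎

### A.6 Proof of the lower bound on the cube

*Proof of Theorem 5.* Use the ground set of Section 5 with $N:=h^5$, and put $\beta:=h^2$. Since $\kappa\ge h$, we have $n'\ge(1-1/h)n$. Define $\bar A>0$ by

$$
(1+1/h)^2\bar A^2\beta^2n'=8M\lambda T.
$$

Then

$$
\tfrac12\bar A\beta n'=\frac{\sqrt{2M\lambda n'T}}{1+1/h}\ge(1-1/h)^2\sqrt{2M\lambda nT}.\tag{11}
$$

Let $A$ be the largest integer multiple of $2M/(h+1)$ not exceeding $\bar A-\lambda$, so that $A>\bar A-\lambda-M$. Note that $\beta\le N\le\log_2n$. If $A\le0$, then (11) shows that the claimed bound is negative. Assume $A>0$.

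**The losses.** Put $X_j(u):=\sum_{i\le j}s_iu_i$. Column $u$ is *active* in stage $j$ if $|X_i(u)|<\beta$ for all $i<j$.

Whatever the values $s_i$ are, $X(u)$ is a simple random walk when $u$ is uniform. The fraction $p_j$ of active columns is therefore deterministic and positive. The mean exit time from $(-\beta,\beta)$ is $\beta^2$, so $\sum_jp_j\le\beta^2$.

Activity in stage $j$ does not depend on $u_j$. The active columns thus form $q_j:=p_j|U|/2$ pairs $\{u,u^j\}$. Run the stages of Appendix A.5 with

$$
a_j:=\frac{2M}{(h+1)q_j},\qquad v_j(u,i):=u_j\,\mathbf 1\{u\text{ is active in stage }j\}.
$$

Each $A/a_j$ is an integer. In round $t$ of stage $j$, use the loss

$$
f_t(S):=-M+a_j\sum_{u\text{ active},\ u_j=\sigma_t}\phi(S[u],S[u^j]).
$$

After the last stage, use the constant $-M+2M/(h+1)$. By Lemma 4, every $f_t$ has the required cut form, takes values in $[-M,M]$, and satisfies

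$$
f_t(S)\ge-M+\frac{2M}{h+1}+\langle g_t,\chi_S\rangle,
$$

with equality on Lipschitz sets. Hence, for any Lipschitz set $S$ chosen in hindsight, Lemma 10(a) gives

$$
\mathbb E[\mathcal R_T(\lambda)]\ge-\mathbb E\sum_{t\le T}\langle g_t,\chi_S\rangle-\lambda nN.\tag{12}
$$

**The duration.** Put $\Lambda:=T/((1+1/h)\beta^2)$. The definitions of $\bar A$ and $a_j$ give

$$
\theta_j\le\frac{\bar A^2}{2\lambda a_j}=\frac{\bar A^2(1+1/h)n'}{8M\lambda}\,p_j=\Lambda p_j.
$$

By Lemma 10(b), $\sum_jT_j$ has mean at most $\Lambda\beta^2$ and variance at most $2\Lambda^2\beta^2$. Also, $T-\Lambda\beta^2=\Lambda\beta^2/h$. By Chebyshev's inequality, all stages finish by round $T$ with probability at least $1-2h^2/\beta^2\ge1-1/h$. If they do not, take $S=\emptyset$ in (12).

**The comparator.** Suppose that all stages finish. Let $F\subseteq U$ consist of the columns whose walk reaches $-\beta$ by step $N$ without first reaching $\beta$. On each element of such a column, $\sum_tg_t$ equals $-A\beta$. Define

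$$
H(u):=\min\{h,\ \operatorname{dist}(u,U\setminus F)\},
$$

where distance is measured in the neighbor graph. This function is Lipschitz and vanishes outside $F$. Therefore

$$
-\sum_t\langle g_t,\chi_{S^H}\rangle=A\beta\sum_uH(u).
$$

Reversing fewer than $h$ signs of $u$ changes every $X_i(u)$ by less than $2h$. Hence $H(u)=h$ whenever $X(u)$ first leaves $(-\beta-2h,\ \beta-2h)$ at the lower end and does so by step $N$.

A simple random walk leaves this interval at the lower end with probability $(\beta-2h)/(2\beta)$. Its mean exit time is at most $\beta^2$. By Markov's inequality, the fraction of columns with $H(u)=h$ is at least

$$
\frac{\beta-2h}{2\beta}-\frac{\beta^2}N=\frac12\Big(1-\frac4h\Big).
$$

Substituting $S=S^H$ in (12) yields

$$
\mathbb E[\mathcal R_T(\lambda)]\ge\Big(1-\frac1h\Big)\Big(1-\frac4h\Big)\frac{A\beta n'}2-\lambda nN.
$$

Replacing $A$ by $\bar A$ costs at most $(M+\lambda)\beta n/2$. The theorem now follows from (11), the inequality $(1-1/h)^3(1-4/h)\ge1-7/h$, and $\beta\le N\le\log_2n$. ∎

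### A.7 Proofs of the lattice and small-loss lower bounds

*Proof of Theorem 7.* Use the ground set of Section 5 with the even integer $N:=h^2/2$. Then $n'\ge n/2$. Generate $P$ by the relations $(u,i)\prec(u',i+1)$, where $u'$ is $u$ or a neighbor of $u$. This poset has height $h$. Its ideals, restricted to $U\times[h]$, are exactly the Lipschitz sets.

Put $a:=2M/|U|$. For $j\in[N]$ and $\sigma\in\{-1,1\}$, define

$$
f^{j,\sigma}(S):=a\sigma\sum_{u\in U}u_j\,|S[u]|.
$$

Pairing $u$ with $u^j$ shows that $|f^{j,\sigma}|\le M$ on ideals.

Let $B:=\min\{T,1+\lfloor\lambda/a\rfloor\}$ and $K:=\lfloor T/B\rfloor$, so that $BK\ge T/2$. Assign $K$ consecutive blocks of length $B$ cyclically to the directions $j\in[N]$. Throughout each block, use $f^{j,\sigma}$ with a fresh uniform sign $\sigma$. Any remaining losses are zero.

**The learner.** Changing one element changes $f^{j,\sigma}$ by at most $a$, and $(B-1)a\le\lambda$. The loss plus switching cost within a block is therefore at least $B$ times the loss of the block's first action. That action is independent of $\sigma$. Hence the learner's expected total cost is nonnegative. This remains true if the learner may play arbitrary subsets.

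**The comparator.** Let $W_j$ be the sum of the signs of the $K_j$ blocks in direction $j$. Choose $s_j\in\{-1,1\}$ with $W_j=s_j|W_j|$. Let $H(u)$ be the integer

$$
|\{j:s_ju_j=-1\}|-\frac N2+\frac h2,
$$

clipped to $[0,h]$. This function is Lipschitz. For uniform $u$ and $Y\sim\operatorname{Bin}(N-1,\frac12)$, conditioning on all signs except $u_j$ gives

$$
-\mathbb E_u[s_ju_jH(u)]=\frac12\,\mathbb P\Big(\Big|Y-\frac{N-1}2\Big|<\frac{h+1}2\Big)\ge\frac12\Big(1-\frac{N-1}{(h+1)^2}\Big)\ge\frac14.
$$

The first inequality is Chebyshev's. The total loss of $S^H$ is therefore at most $-\frac{MB}2\sum_j|W_j|$.

Since $\mathbb E[W_j^2]=K_j$ and $\mathbb E[W_j^4]\le3K_j^2$, Hölder's inequality gives $\mathbb E|W_j|\ge\sqrt{K_j/3}$. The cyclic assignment gives $\sum_j\sqrt{K_j}\ge\min\{K,\sqrt{KN/2}\}$. Hence

$$
\mathbb E[\mathcal R_T(\lambda)]\ge\frac{MB}{2\sqrt3}\min\big\{K,\sqrt{KN/2}\big\}.
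$$

If $B=T$, this equals $MT/(2\sqrt3)$. Otherwise $B\ge\lambda/a\ge\lambda n/(4Mh)$, and the bound is at least

$$
\frac M{2\sqrt3}\min\Big\{\frac T2,\sqrt{\frac{h\lambda nT}{32M}}\Big\}\ge\frac1{20}\min\big\{MT,\sqrt{hM\lambda nT}\big\}.\qquad∎
$$

*Proof of Corollary 8.* Run the preceding construction with $M':=L/T$ in place of $M$. Replace each block loss $f^{j,\sigma}$ by

$$
F^{j,\sigma}(S):=a\sum_{u:\,u_j=\sigma}\phi(S[u],S[u^j]).
$$

By Lemma 4, this function is submodular on the whole cube and takes values in $[0,(h+1)M']\subseteq[0,M]$. It satisfies $F^{j,\sigma}\ge M'+f^{j,\sigma}$, with equality on Lipschitz sets.

In particular, $\emptyset$ has total loss at most $M'T=L$. The replacement cannot decrease the regret against $S^H$. The preceding proof allowed the learner to play arbitrary subsets, so it gives expected regret at least $\frac1{20}\min\{M'T,\sqrt{hM'\lambda nT}\}$, as claimed. ∎
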